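# FILL, NULLITY AND CONDITIONING IN THE AUGMENTATION OF SPARSE KKT SYSTEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider KKT matrices with a bounded number of nonzeros per row, condition number at most $\kappa$, and a positive semidefinite $n\times n$ (1,1) block $A$ of numerical nullity at most $q$. The augmented Lagrangian technique replaces $A$ by $A+BWB^T$. We ask how small the condition number of this block can be made, in the worst case, when $W$ is arbitrary but the block may have only $\nu$ nonzeros, with $\nu$ at least a large multiple of $n$. Up to factors polynomial in $n$, the answer is $\kappa^2$, $\kappa^{3/2}$ or $\kappa$. The two transitions, which we locate up to constant factors, occur at $\nu=q^2$ and $\nu=qn$. Our weights for the last two regimes allow the block to be indefinite. If it must be positive definite, and $\nu=sn$ with $s\min\{s,q\}$ at most a small multiple of $n$, the answer is $\kappa+\kappa^2/(\log^2s+\sqrt{s/q})$ up to a constant factor.

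**1. Introduction.** The augmented Lagrangian was introduced by Hestenes [18] and Powell [21] as a device for constrained minimization. In linear algebra it is applied to systems with a nonsingular matrix

$$\mathcal K=\begin{pmatrix}A&B\\B^T&0\end{pmatrix},\tag{1.1}$$

where $A$ is $n\times n$ and $B$ is $n\times p$. We assume that $A$ is symmetric positive semidefinite. Adding $BW$ times the second block row to the first gives an equivalent system, with a matrix $\mathcal K(W)$ whose (1,1) block is

$$A_W=A+BWB^T.$$

Golub and Greif [12, 13] proposed this as a remedy for a singular $A$, and suggested criteria for choosing the weight $W$. The new block should be well scaled and well conditioned, it should remain sparse, and it may be required to be positive definite. The purpose of this paper is to determine how far these goals are compatible.

Fix a sufficiently large integer $\Delta$. For $n\ge3$, $1\le q\le n$ and $\kappa\ge1$, let $\mathcal C(n,q,\kappa)$ be the set of matrices (1.1), with any $p$, such that

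- (a) $\|\mathcal K\|\le1$ and $\|\mathcal K^{-1}\|\le\kappa$;
- (b) at most $q$ eigenvalues of $A$ are smaller than $1/\kappa$;
- (c) each row of $\mathcal K$ has at most $\Delta$ nonzeros.

Norms and condition numbers refer to the 2-norm unless marked otherwise. Condition (a) is a normalization of $\operatorname{cond}(\mathcal K)\le\kappa$, and (b) is what we mean by numerical nullity at most $q$. Writing nnz for the number of nonzeros, we study

$$F=F(n,q,\kappa,\nu)=\sup_{\mathcal K\in\mathcal C(n,q,\kappa)}\ \inf\{\operatorname{cond}(A_W):\ \operatorname{nnz}(A_W)\le\nu\}.$$

Here $W$ ranges over all real $p\times p$ matrices, including dense and nonsymmetric ones. We write $F_+$ for the same quantity when $A_W$ must be symmetric positive definite. The example $A=\operatorname{diag}(1,1/\kappa,0,1,\dots,1)$, $B=e_3$ shows that

$$F_+\ge F\ge\kappa.\tag{1.2}$$

Our main result, Theorem 3.3, is that the growth of $F$ has three regimes. For a small constant $c_0$, a large constant $C_0$, and $\nu\ge C_0n$, they are as follows.

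| Number of nonzeros | Order of $F$ as $\kappa\to\infty$ | A weight that attains it |
|---|---|---|
| $\nu\le c_0q^2$ | $\kappa^2$ | the identity |
| $C_0q^2\le\nu\le c_0qn$ | $\kappa^{3/2}$ | the identity, changed in one $q\times q$ block |
| $\nu\ge C_0qn$ | $\kappa$ | zero outside $q$ rows and columns |

Positive definiteness is much more expensive. Theorem 4.2 determines $F_+$ up to a constant factor in the range given in the abstract. For $q=1$ it shows that a positive definite block may need a constant fraction of its $n^2$ entries to escape growth of order $\kappa^2$. An indefinite block reaches order $\kappa$ with $O(n)$ entries.

The conditioning of the augmented block has been studied by Golub, Greif and Varah [14]. Estrin and Greif [9] optimize the parameter when $A$ has maximal nullity, and Bradley and Greif [5] bound the smallest eigenvalue of $A+\gamma BB^T$ by means of principal angles. Minimization of the condition number with no sparsity constraint is treated by Elsner, He and Mehrmann [8] for matrix completions, and by Greif and Varah [16] for modifications of small rank. The work closest to our question is that of Bradley and Greif [6], who select diagonal weights of zeros and ones and observe the tension between fill and conditioning experimentally. We know of no published lower bound in terms of fill that applies to all weights. The tools we borrow are credited where they are used.

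In Section 2 we construct the weights in the table, and in Section 3 we prove that their exponents are optimal. Section 4 deals with positive definite blocks, and Section 5 contains concluding remarks. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide positive constants that depend only on $\Delta$. We write $\preceq$ for the semidefinite order and $\sigma_k$ for the $k$th largest singular value.

**2. Three choices of the weight.** In this section $\mathcal K$ satisfies (a) and (b). Condition (c) enters only when we count nonzeros, through

$$\operatorname{nnz}(A_W)\le\Delta n+\Delta^2\operatorname{nnz}(W).\tag{2.1}$$

**2.1. Preliminary estimates.** We begin with weights that are effective but in general dense.

LEMMA 2.1. *For $1\le g\le\kappa$ let $W_g=(B^TB+g^{-1}I)^{-1}$. Then $BW_gB^T\preceq I$ and*

$$A+BW_gB^T\succeq\frac{g}{6\kappa^2}I.$$

*Moreover, there is a matrix $W_g'$ of rank at most $q$ such that*

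$$0\preceq W_g'\preceq W_g,\qquad A+BW_g'B^T\succeq\frac g{7\kappa^2}I.$$

*Proof.* The first inequality follows from the singular value decomposition of $B$. We use the standard partition of the inverse (see [2]),

$$\mathcal K^{-1}=\begin{pmatrix}X&Y\\Y^T&-T\end{pmatrix},\qquad AX+BY^T=I,\quad AY=BT,\quad B^TX=0,\quad B^TY=I.$$

These relations give $T=Y^TAY\succeq0$ and $XAX=X$. Since $A^2\preceq A$, we have $\|AX\|^2\le\|X\|\le\kappa$, and so $\|BY^T\|\le2\sqrt\kappa$. For positive definite $W$, multiplication by $A_W$ confirms that $A_W^{-1}=X+Y(T+W)^{-1}Y^T$. Therefore

$$\|(A+BW_gB^T)^{-1}\|\le\|X\|+\|YW_g^{-1}Y^T\|\le\kappa+4\kappa+\kappa^2/g\le6\kappa^2/g.$$

Now put $\tau=g/(7\kappa^2)$, $G=BW_g^{1/2}$ and $M=A-\tau I+GG^T\succ0$. By (b), $M-GG^T$ has at most $q$ negative eigenvalues, so at most $q$ singular values of $M^{-1/2}G$ exceed 1. Let $\Pi$ be the orthogonal projector onto the corresponding right singular vectors. Then $G(I-\Pi)G^T\preceq M$, that is, $A+G\Pi G^T\succeq\tau I$. Take $W_g'=W_g^{1/2}\Pi W_g^{1/2}$. □

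Since $W_1\preceq I$, the identity weight satisfies

$$\operatorname{cond}(A+BB^T)\le12\kappa^2.\tag{2.2}$$

**2.2. A bordered weight.** The matrix $W_\kappa'$ avoids the square in (2.2). We can cancel most of its entries by subtracting a second matrix of low rank. If the subtracted term is large enough, the eigenvalues that it moves across zero end up far from zero.

THEOREM 2.2. *Let $J$ be any set of $k=\min\{q,p\}$ column indices of $B$. There is a symmetric $W$, vanishing outside the rows and columns indexed by $J$, such that $\operatorname{cond}(A_W)\le252\kappa$.*

*Proof.* Write $W_\kappa'=LL^T$ with $L$ of size $p\times k$, and put $V=BL$, so that $\|V\|\le1$. Choose a $p\times k$ matrix $G$, zero outside the rows in $J$, such that $E=BG$ has orthonormal columns. The weight

$$W=LG^T+GL^T-5GG^T$$

has the required pattern, and

$$A_W=P-RR^T,\qquad P=A+\tfrac15VV^T,\qquad R=\sqrt5\,(E-\tfrac15V).$$

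We have $\frac1{35\kappa}I\preceq P\preceq\frac65I$ and $\frac{16}5I\preceq R^TR\preceq\frac{36}5I$. Thus $R^TP^{-1}R\succeq\frac83I$, and every eigenvalue of $P^{-1/2}A_WP^{-1/2}$ either equals 1 or is at most $-5/3$. It follows that $\|A_W^{-1}\|\le\|P^{-1}\|\le35\kappa$, while $\|A_W\|\le36/5$. □

**2.3. A weight with one small dense block.** The next lemma is a finite-dimensional form of Kreĭn's construction of an extension that preserves a spectral gap [20].

LEMMA 2.3. *Let $M\succ0$, let $E$ have full column rank, and suppose that $\|Mz\|\ge\eta\|z\|$ for all $z\in\ker(E^T)$, where $\eta>0$. Then the eigenvalues of*

$$M'=M-E\left(E^T(M+\eta I)^{-1}E\right)^{-1}E^T$$

*lie in $\{-\eta\}\cup[\eta,\|M\|]$.*

*Proof.* Put $N=M+\eta I$, and let the columns of $Z$ be a basis of $\ker(E^T)$. The ranges of $N^{-1/2}E$ and $N^{1/2}Z$ are orthogonal complements, so $M'+\eta I=NZ(Z^TNZ)^{-1}Z^TN$. The nonzero eigenvalues of this matrix are those of the pencil $(Z^TN^2Z,Z^TNZ)$. They are at least $2\eta$, because $N^2-2\eta N=M^2-\eta^2I$. Finally, $M'\preceq M$. □

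We also need the maximal volume principle [15]. If $Z$ is $p\times k$ of rank $k$, and $Z_J$ is a $k\times k$ submatrix with the largest absolute determinant, then by Cramer's rule no entry of $ZZ_J^{-1}$ exceeds 1 in modulus. Hence

$$\|Za\|\le\sqrt{pk}\,\|Z_Ja\|\quad\text{for all }a.\tag{2.3}$$

THEOREM 2.4. *There is a symmetric $W$, equal to the identity outside a principal submatrix of order at most $q$, such that $\operatorname{cond}(A_W)\le6\sqrt{pq}\,\kappa^{3/2}$.*

*Proof.* Let $M=A+BB^T$, and let $\mathcal V$ be spanned by the eigenvectors of $M$ with eigenvalues below $1/(2\kappa)$. By (b), $\dim\mathcal V\le q$. If $\mathcal V=\{0\}$, take $W=I$. Otherwise, the identity

$$\mathcal K\binom v{B^Tv}=\binom{Mv}{B^Tv}$$

shows that $\|v\|^2\le\frac43\kappa^2\|B^Tv\|^2$ for $v\in\mathcal V$. By (2.3), there is a submatrix $E$ formed from $\dim\mathcal V$ columns of $B$ such that

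$$\|v\|^2\le\tfrac43pq\kappa^2\|E^Tv\|^2,\qquad v\in\mathcal V.$$

Let $z=v+u\in\ker(E^T)$, with $v\in\mathcal V$ and $u\perp\mathcal V$. Then $\|u\|\le2\kappa\|Mz\|$ and

$$\|E^Tv\|^2=\|E^Tu\|^2\le u^TMu\le2\kappa\|Mz\|^2.$$

Consequently $\|z\|^2\le(\frac83pq\kappa^3+4\kappa^2)\|Mz\|^2\le9pq\kappa^3\|Mz\|^2$. Apply Lemma 2.3 with $\eta=(9pq\kappa^3)^{-1/2}$. The matrix $M'$ is $A_W$ for a weight of the stated form, and $\operatorname{cond}(M')\le2/\eta$. □

**3. Lower bounds for arbitrary weights.**

**3.1. A family of KKT matrices.** All our remaining lower bounds come from one construction. Let $D$ be an $r\times p$ matrix with $2r+p<n$ and $1\le\dim\ker(D)\le q$. We assume that its entries are at most 1 in modulus, and that the number of nonzeros in each row and column is bounded by an absolute constant. Put $H=D^TD$. Call $\varepsilon\in(0,1]$ *admissible* if it does not exceed the smallest positive eigenvalue of $H$. Define

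$$A=\begin{pmatrix}\varepsilon I&-\sqrt\varepsilon I&0&0\\-\sqrt\varepsilon I&2I&0&0\\0&0&H&0\\0&0&0&I\end{pmatrix},\qquad B=\begin{pmatrix}0\\D\\\varepsilon I\\0\end{pmatrix},\tag{3.1}$$

with diagonal blocks of orders $r$, $r$, $p$ and $n-2r-p$.

LEMMA 3.1. *There is an absolute constant $C_1$ such that, whenever $\varepsilon=C_1/\kappa$ is admissible, a positive multiple of the KKT matrix defined by (3.1) belongs to $\mathcal C(n,q,\kappa)$.*

*Proof.* Condition (c) holds because $\Delta$ is large, and $\|\mathcal K\|\le C_2$ for an absolute constant $C_2$. The matrix $A$ is semidefinite, has nullity at most $q$, and has no eigenvalue in $(0,\varepsilon/3)$. It suffices to prove that $\|\mathcal K^{-1}\|=O(1/\varepsilon)$, since then $\mathcal K/C_2$ satisfies (a) and (b) for large $C_1$.

The last block of $A$ decouples. For a right-hand side $f$ of norm at most 1, the other equations are

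$$\varepsilon x_0-\sqrt\varepsilon x_1=f_0,\quad-\sqrt\varepsilon x_0+2x_1+Dy=f_1,\quad Hx_2+\varepsilon y=f_2,\quad D^Tx_1+\varepsilon x_2=f_3.$$

With $h=f_1+f_0/\sqrt\varepsilon$, they become $x_0=x_1/\sqrt\varepsilon+f_0/\varepsilon$, $x_1=h-Dy$, and

$$\begin{pmatrix}H&\varepsilon I\\\varepsilon I&-H\end{pmatrix}\binom{x_2}y=\binom{f_2}{f_3-D^Th}.\tag{3.2}$$

Let $G=(H^2+\varepsilon^2I)^{-1/4}$ and $\mathcal G=\operatorname{diag}(G,G)$. Then $\|G\|\le\varepsilon^{-1/2}$ and $\|DG\|\le1$. The matrix in (3.2) commutes with $\mathcal G$ and its square is $\mathcal G^{-4}$, so its inverse is $\mathcal GQ\mathcal G$ with $Q$ orthogonal. Hence $(x_2,y)=\mathcal G\xi$ with $\|\xi\|=O(\varepsilon^{-1/2})$. It follows that $Dy$ and $x_1$ are $O(\varepsilon^{-1/2})$, and that $x_2$, $y$ and $x_0$ are $O(1/\varepsilon)$. □

Multiplying $\mathcal K$ by a scalar only rescales the set of attainable blocks, so we work with (3.1) directly. Suppose that $\operatorname{nnz}(A_W)\le\nu$, where $\nu\ge\Delta n$, and put $\Lambda=\|A_W\|$. The last three diagonal blocks of $A_W$ are $2I+DWD^T$, $H+\varepsilon^2W$ and $I$. Therefore

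$$\Lambda\ge1,\qquad\operatorname{nnz}(W)\le2\nu,\qquad\|DWD^T\|\le3\Lambda.\tag{3.3}$$

For a unit vector $v\in\ker(D)$, direct multiplication gives

$$A_W\begin{pmatrix}\sqrt\varepsilon DWv\\0\\v\\0\end{pmatrix}=\begin{pmatrix}\varepsilon^{3/2}DWv\\0\\\varepsilon^2Wv\\0\end{pmatrix},$$

and so

$$\sigma_{\min}(A_W)\le\varepsilon^{3/2}\|DWv\|+\varepsilon^2\|Wv\|.\tag{3.4}$$

Both exponents are visible here. We obtain $3/2$ if $\|Wv\|/\Lambda$ can be bounded independently of $\varepsilon$, and we obtain 2 if in addition $DWv=0$.

**3.2. Example.** Take $n=8$, $q=1$ and

$$D=\begin{pmatrix}1&-1&0\\0&1&-1\end{pmatrix}.$$

A diagonal $W$ can be read off from $DWD^T$, which gives $\|W\|\le2\|DWD^T\|\le6\Lambda$. By (3.4), every diagonal weight has $\operatorname{cond}(A_W)\gtrsim\kappa^{3/2}$, and Theorem 2.4 supplies a diagonal weight of this quality. If a diagonal weight makes $A_W$ positive definite, the third diagonal block gives $\lambda_{\min}(A_W)\le\varepsilon^2\|W\|$, so $\operatorname{cond}(A_W)\gtrsim\kappa^2$. With one full row and column in $W$, Theorem 2.2 reaches order $\kappa$.

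**3.3. Arbitrary sparsity patterns.** A bound on $\operatorname{nnz}(W)$ does not let us recover $W$ from $DWD^T$, since any column of $W$ may contain an arbitrarily large null vector of $D$. For a suitable $D$, however, this freedom is confined to a term of low rank.

For a set $S$ of columns, let $\Gamma(S)$ be the set of rows in which some column of $S$ has a nonzero. We use the following known fact. There are absolute constants $t\ge4$ and $0<\alpha<1$ such that, for every sufficiently large multiple $p$ of 4, there is a $(p/4)\times p$ matrix $D_0$ with these properties:

- its entries are $0,\pm1$, with $t$ nonzeros per column and $4t$ per row;
- all of its $p/4$ singular values are at least 1;
- $|\Gamma(S)|\ge\frac34t|S|$ whenever $|S|\le\alpha p$.

Indeed, for large fixed $t$, a uniformly random matrix with the first property has the other two with probability tending to 1. See Guruswami, Manohar and Mosheiff [17, Theorem 2 and Section 4].

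The proof below combines a pruning step of the kind used for tensor codes by Dinur, Sudan and Wigderson [7] with the 1-norm estimate for expanders of Berinde et al. [3].

LEMMA 3.2. *Let $c_1=\alpha^2/(192t^2)$. If $1\le k\le p$ and $\operatorname{nnz}(W)\le c_1kp$, then*

$$\sigma_k(W)\le\frac p{\sqrt k}\,\|D_0WD_0^T\|.$$

*Proof.* Let $R_0$ be the set of indices $j$ for which row $j$ or column $j$ of $W$ has more than $h=\alpha p/(8t)$ nonzeros. Then $|R_0|\le2c_1kp/h\le\alpha k/12$. Among the sets $R\supseteq R_0$ with $|R|\le\alpha p$, choose one that minimizes $\phi(R)=|\Gamma(R)|-\frac58t|R|$. Since

$$\tfrac18t|R|\le\phi(R)\le\phi(R_0)\le\tfrac38t|R_0|,$$

we have $|R|\le\alpha k/4$. By minimality,

$$|\Gamma(S)\setminus\Gamma(R)|\ge\tfrac58t|S|\quad\text{if }S\cap R=\emptyset\text{ and }|S|\le\alpha p/2.\tag{3.5}$$

Let $D'$ consist of the rows of $D_0$ outside $\Gamma(R)$. We claim that

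$$\|D'w\|_1\ge\|w\|_1\tag{3.6}$$

for every $w$ supported on a set $S$ as in (3.5). List the support as $j_1,j_2,\dots$ in order of decreasing $|w_j|$. Let $a_i$ be the number of rows of $D'$ met by column $j_i$ and by no earlier column of the list. In each row, the modulus of the sum is at least that of its first term minus those of the others. Thus

$$\|D'w\|_1\ge\sum_i(2a_i-t)|w_{j_i}|.$$

By (3.5), the first $m$ coefficients add up to at least $tm/4\ge m$, for every $m$. Summation by parts proves (3.6).

Let $W'$ be $W$ with the rows and columns in $R$ set to zero. The columns of $D'$ indexed by $R$ vanish, so $D'W'D'^T=D'WD'^T$, which is a submatrix of $D_0WD_0^T$. Each row of $W'$ has at most $h$ nonzeros, and each column of $W'D'^T$ has at most $4th=\alpha p/2$. All of these vectors vanish on $R$. Let $\|\cdot\|_\Sigma$ denote the sum of the moduli of the entries. Two applications of (3.6) give

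$$\|W'\|_\Sigma\le\|W'D'^T\|_\Sigma\le\|D_0WD_0^T\|_\Sigma\le t\sqrt{c_1kp}\,\sqrt p\,\|D_0WD_0^T\|.$$

The last step uses the Cauchy–Schwarz inequality and $\operatorname{nnz}(D_0WD_0^T)\le t^2c_1kp$.

The singular values of $W'$ add up to at most $\|W'\|_\Sigma$, and $\operatorname{rank}(W-W')\le2|R|\le k/2$. Hence

$$\sigma_k(W)\le\sigma_{\lceil k/2\rceil}(W')\le\frac2k\|W'\|_\Sigma.$$

Since $2t\sqrt{c_1}\le1$, the result follows. □

We are now ready to collect the upper and lower bounds.

THEOREM 3.3. *There are constants $c_0,C_0>0$, depending only on $\Delta$, such that the following hold for $\nu\ge C_0n$.*

(i) *If $\nu\le c_0q^2$, then $\kappa^2/\sqrt q\lesssim F\le12\kappa^2$.*

(ii) *If $C_0q^2\le\nu\le c_0qn$ and $\kappa\ge C_0n^2$, then $(\sqrt q/n)\,\kappa^{3/2}\lesssim F\le6\sqrt{qn}\,\kappa^{3/2}$.*

(iii) *If $\nu\ge C_0qn$, then $\kappa\le F\le252\kappa$.*

*Proof.* By (2.1), the upper bounds follow from (2.2), Theorem 2.4 and Theorem 2.2, respectively. The lower bound in (iii) is (1.2). For the other two, take $c_0\le c_1/64$. In both cases $n\ge q\ge C_0/c_0$, so $q$ and $n$ are as large as we need.

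For (i), choose a multiple $p$ of 4 in $[q/4,q/2]$ and take $D=D_0$. We may assume $\kappa\ge C_1$, as otherwise (1.2) suffices. Then $\varepsilon=C_1/\kappa$ is admissible. By (3.3), Lemma 3.2 applies with $k=p/2$. The vectors satisfying $Dv=0$ and $DWv=0$ form a space of dimension at least $k$. By the Courant–Fischer theorem it contains a unit vector with

$$\|Wv\|\le\sigma_k(W)\le3\sqrt q\,\Lambda.$$

Now (3.4) gives $\operatorname{cond}(A_W)\ge\varepsilon^{-2}/(3\sqrt q)$.

For (ii), choose a multiple $p$ of 4 in $[n/4,n/3)$. Since $q\le c_0n/C_0$, we have $q\le3p/4$. We first reduce the nullity of $D_0$ to $q$. Let $Z$ be an orthonormal basis of $\ker(D_0)$, and choose $J$ by (2.3). If $y=Za+y'$ with $y'\perp\ker(D_0)$, then

$$\|y'\|\le\|D_0y\|,\qquad\|a\|\le p\,(\|y_J\|+\|y'\|).$$

Appending the rows $e_j^T$, $j\in J$, to $D_0$ therefore gives a square matrix whose singular values are at least $1/(3p)$. Delete $q$ of the appended rows and call the result $D$. Its kernel has dimension $q$, and its nonzero singular values are still at least $1/(3p)>1/n$. Thus $\varepsilon=C_1/\kappa$ is admissible when $C_0\ge C_1$.

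The matrix $D_0WD_0^T$ is a submatrix of $DWD^T$. By (3.3) and Lemma 3.2 with $k=q$, there is a unit vector $v\in\ker(D)$ with $\|Wv\|\le\sigma_q(W)\le n\Lambda/\sqrt q$. Since $\|D\|\lesssim1$, (3.4) gives $\operatorname{cond}(A_W)\gtrsim\varepsilon^{-3/2}\sqrt q/n$. □

**4. A positive definite (1,1) block.** Cholesky factorization, conjugate gradients and the block diagonal preconditioner of [12, 14] call for a positive definite $A_W$. In this section $\nu=sn$, so that $s$ bounds the average number of nonzeros per row. We allow $c_0$ to be decreased and $C_0$ to be increased.

**4.1. Two ways of using the fill.** One possibility is to approximate $W_g$ by a polynomial in $B^TB$. Chebyshev preconditioning of constraints is a standard device; see, for example, [22]. The other is to sparsify $W_g'$. For this we use the theorem of Batson, Spielman and Srivastava [1]: if $L$ is a sum of semidefinite rank-one matrices of order $p$ and $0<\delta\le1$, then some nonnegative combination $\tilde L$ of $O(p/\delta^2)$ of the terms satisfies $L\preceq\tilde L\preceq(1+\delta)L$.

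PROPOSITION 4.1. *Let $s\ge C_0$. Every $\mathcal K\in\mathcal C(n,q,\kappa)$ admits a weight $W\succeq0$ such that $A_W\succ0$, $\operatorname{nnz}(A_W)\le sn$, and*

$$\operatorname{cond}(A_W)\lesssim\kappa+\frac{\kappa^2}{\log^2s+\sqrt{s/q}},\qquad\operatorname{cond}(\mathcal K(W))\le9\kappa.$$

*Proof.* Let $d$ be the largest integer with $3\Delta^{2d}\le s$ and $d^2\le\kappa$, and put $g=d^2$. With $T_d$ the Chebyshev polynomial,

$$f(\lambda)=\frac3{2(\lambda+1/g)}\left(1-\frac{T_d(1-2\lambda)}{T_d(1+2/g)}\right)$$

is a polynomial of degree $d-1$. Since $T_d(1+2/d^2)\ge3$, the weight $W=f(B^TB)$ satisfies $W_g\preceq W\preceq2W_g$. The matrix $BWB^T$ is a polynomial of degree $d$ in $BB^T$, so each row of $A_W$ has at most $3\Delta^{2d}$ nonzeros. Lemma 2.1 gives $\operatorname{cond}(A_W)\le18\kappa^2/g$, where $g\gtrsim\min\{\kappa,\log^2s\}$.

Next let $g\in[1,\kappa]$ be arbitrary, write $W_g'=(w_{ij})$, and put $\rho=g\sqrt q\ge\|W_g'\|_F$. We represent the off-diagonal part by a matrix of factor width two, in the sense of [4]. Let $|W_g'|$ be the entrywise modulus. The vector $u=(2\rho I-|W_g'|)^{-1}\mathbf 1$ is positive and satisfies $|W_g'|u\le2\rho u$. Define

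$$L=\sum_{i<j}|w_{ij}|\,v_{ij}v_{ij}^T,\qquad v_{ij}=\sqrt{u_j/u_i}\,e_i+\operatorname{sign}(w_{ij})\sqrt{u_i/u_j}\,e_j.$$

Then $L$ agrees with $W_g'$ off the diagonal, and its diagonal entries lie in $[0,2\rho]$. Hence $\|L\|\le3\rho$. Sparsify $L$ with $\delta=1/(3\rho)$ and put $W=W_g'+\tilde L-L$. We obtain

$$W_g'\preceq W\preceq W_g'+I,\qquad\operatorname{nnz}(W)\lesssim pqg^2,\qquad\operatorname{cond}(A_W)\le21\kappa^2/g.$$

By (2.1) we may take $g=\min\{\kappa,c\sqrt{s/q}\}$ for a small constant $c$, provided that this is at least 1. If it is not, then $\sqrt{s/q}\lesssim1$ and the polynomial weight suffices. The better of the two weights gives the first bound.

Both weights have $\|BWB^T\|\le2$ and $\|W\|\le2\kappa$. The second bound therefore follows from the identity $\mathcal K(W)^{-1}=\mathcal K^{-1}-\operatorname{diag}(0,W)$ of [10] and [12, Theorem 3.1]. □

**4.2. Optimality.** One might hope to combine the two constructions so that their gains multiply. In the worst case they can only be added.

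THEOREM 4.2. *If $s\ge C_0$ and $s\min\{s,q\}\le c_0n$, then for all $\kappa\ge1$,*

$$F_+(n,q,\kappa,sn)\asymp\kappa+\frac{\kappa^2}{\log^2s+\sqrt{s/q}}.$$

*Proof.* Only the lower bound remains. We use (3.1) with a different $D$.

*The construction.* Let $k=2^m$ be the largest power of two not exceeding $\min\{s,q\}$, and put

$$\ell=3(m+1),\qquad N=\lfloor n/(10\ell k)\rfloor,\qquad p=\ell kN.$$

Since $\ell\le3s$, the number $N$ is large when $c_0$ is small, and $n/20\le p\le n/10$. By Friedman's theorem [11], for large $N$ there is a connected 6-regular graph on $N$ vertices whose nonzero Laplacian eigenvalues are at least $6-2\sqrt5-o(1)>1$. Let $E$ be its $3N\times N$ signed incidence matrix.

Let $S=\frac1{\sqrt2}\begin{pmatrix}1&1\\1&-1\end{pmatrix}$, and define orthogonal $k\times k$ matrices $Q_1,\dots,Q_\ell$ by

$$Q_i=I\ \ (i\le m+1),\qquad Q_{m+1+j}=S^{\otimes j}\otimes I\ \ (1\le j\le m),\qquad Q_i=S^{\otimes m}\ \ (i\ge2m+2).$$

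Each $Q_{i+1}Q_i^T$ has at most two nonzeros per row and column. Following the pattern of Kitaev's clock construction [19], let $D_1$ map $(y_1,\dots,y_\ell)$ to $(y_{i+1}-Q_{i+1}Q_i^Ty_i)_{i<\ell}$. Set

$$D=\begin{pmatrix}D_1\otimes I_N\\I_{\ell k}\otimes E\end{pmatrix}.$$

This matrix has at most $4p$ rows, and at most 9 nonzeros in each row and column.

Conjugation by $\operatorname{diag}(Q_i)$ turns $D_1^TD_1$ into $k$ copies of the Laplacian of a path. The eigenvalues of $H$ thus fall into two groups. The first consists of the numbers $4\sin^2(\pi j/(2\ell))\ge4j^2/\ell^2$, $0\le j<\ell$, each repeated $k$ times. The reciprocals of its nonzero members add up to at most $k\ell^2/2$. All eigenvalues in the second group are at least 1. In particular $\|H^\dagger\|\le\ell^2/4$. An orthonormal basis of $\ker(D)$ is given by the $k$ columns of

$$U=\frac1{\sqrt{\ell N}}\begin{pmatrix}Q_1\\\vdots\\Q_\ell\end{pmatrix}\otimes\mathbf 1_N.$$

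If $\varepsilon=C_1/\kappa$ is not admissible, then $\kappa\lesssim\ell^2\lesssim\log^2s$, and (1.2) proves the theorem. So let it be admissible. Let $A_W$ be symmetric positive definite with at most $sn$ nonzeros. Its third diagonal block shows that $W$ is symmetric and that

$$\lambda_{\min}(A_W)\le\varepsilon^2\theta,\qquad\theta=\operatorname{tr}(U^TWU)/k.\tag{4.1}$$

We must bound $\theta$ in terms of $\Lambda=\|A_W\|$.

*Consequences of definiteness.* Put $\hat W=W+H^\dagger$. Given $y$, let $\xi=DH^\dagger y$ and $x=(\xi/\sqrt\varepsilon,\ \xi,\ UU^Ty/\varepsilon,\ 0)$. Then $B^Tx=y$ and $x^TAx=\|\xi\|^2=y^TH^\dagger y$. Hence $y^T\hat Wy=x^TA_Wx$, and $\hat W\succeq0$.

Also $D\hat WD^T\preceq DWD^T+2I\preceq\Lambda I$. When $y\perp\ker(D)$ we have $y=D^T\xi$, and so

$$y^T\hat Wy\le\Lambda\,y^TH^\dagger y,\qquad y\perp\ker(D).\tag{4.2}$$

Write $\hat W$ in an eigenbasis of $H$, partitioned according to the two groups. By (4.2), its first diagonal block has trace at most $k\theta+\Lambda k\ell^2/2$, and its second has norm at most $\Lambda$. The Frobenius norm of a semidefinite matrix is at most the sum of the Frobenius norms of its diagonal blocks. Together with $\|H^\dagger\|_F\le k\ell^2/2+\sqrt p$ and $\Lambda\ge1$, this gives

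$$\|W\|_F\le k(\theta+\Lambda\ell^2)+2\Lambda\sqrt p.\tag{4.3}$$

*Coupling of the two ends.* Let $U_1$ equal $3U$ on the first third of the rows and zero elsewhere. Define $U_2$ in the same way from the last third. The columns of $U_1-U$ and $U_2-U$ are orthogonal to $\ker(D)$ and have squared norm 2.

Consider the semidefinite form $\langle M,M'\rangle=\operatorname{tr}(M^T\hat WM')/k$. We have $\langle U,U\rangle=\theta$, and (4.2) gives $\langle U_i-U,U_i-U\rangle\le a$, where $a=\Lambda\ell^2/2$. By the Cauchy–Schwarz inequality,

$$\langle U_1,U_2\rangle\ge\theta-2\sqrt{\theta a}-a\ge\theta/2-3a.$$

The contribution of $H^\dagger$ to the left side is at most $2\|H^\dagger\|\le a$. Therefore

$$\operatorname{tr}(U_1^TWU_2)/k\ge\theta/2-2\Lambda\ell^2.\tag{4.4}$$

On the other hand, all entries of $S^{\otimes m}$ have modulus $k^{-1/2}$, so the entries of $U_1U_2^T$ have modulus at most $9\sqrt k/p$. By (3.3), $\operatorname{nnz}(W)\le40sp$. Using (4.3), we obtain

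$$\frac{\operatorname{tr}(U_1^TWU_2)}k\le\frac{9\sqrt{40sp}}{p\sqrt k}\|W\|_F\le57\sqrt{\frac{sk}p}\,(\theta+\Lambda\ell^2)+114\Lambda\sqrt{\frac sk}.\tag{4.5}$$

Since $sk/p\le20c_0$, we may assume that $57\sqrt{sk/p}\le1/4$. Comparing (4.4) with (4.5), and recalling that $k>\min\{s,q\}/2$, we find

$$\theta\le\Lambda\left(9\ell^2+456\sqrt{s/k}\right)\lesssim\Lambda\left(\log^2s+\sqrt{s/q}\right).$$

The theorem now follows from (4.1) and (1.2). □

**5. Conclusions.** For KKT matrices with a semidefinite (1,1) block and a bounded number of nonzeros per row, we have related the worst-case conditioning of the augmented block to its fill and to the nullity. As $\kappa\to\infty$, and beyond a base budget of order $n$, it takes order $q^2$ nonzeros to lower the exponent of $\kappa$ from 2 to $3/2$, and order $qn$ to lower it to 1. If the block must be positive definite with $O(n)$ nonzeros and $n$ is large, no weight improves the worst case of the identity weight by more than a constant factor. In this sense the use of a scalar weight, as in [12], is optimal.

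The results concern the condition number of $A_W$ itself, without further scaling or preconditioning. The weights of Theorems 2.2 and 2.4 use spectral information, and we do not claim that they are cheap to compute. The exact dependence on $n$ and $q$ in parts (i) and (ii) of Theorem 3.3, and the behavior inside the two transition windows, remain open.
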